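# STABLE EIGENVALUE FORMULATIONS OF THE TRUST-REGION SUBPROBLEM THAT INCLUDE THE HARD CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adachi, Iwata, Nakatsukasa and Takeda showed that the trust-region subproblem (TRS) is solved by the rightmost eigenpair of a matrix pencil, provided that the solution is on the boundary and the problem is not in the hard case. We remove both restrictions and prove error bounds that hold uniformly over all normalized instances. Our first pencil has size $2n+1$ and the same sparsity as theirs, and requires an approximate extreme eigenvector of the Hessian. With a parameter set to a multiple of $\varepsilon$, its rightmost eigenpair gives a feasible point with objective error $O(\varepsilon)$ under every real perturbation of the pencil of size $\varepsilon$, with no dependence on $n$ or on spectral gaps. Our second pencil is affine in the data and needs no preliminary computation. Its rightmost eigenspace gives all solutions of every TRS, and a regularized version has objective error $O(n^{3/2}\varepsilon)$. Its size, $(n+1)(n+2)/2$, is exactly the smallest possible among regular affine pencils whose eigenvectors, under a fixed normalization, always give a solution.

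**Key words.** Trust-region subproblem, generalized eigenvalue problem, hard case, numerical stability

**AMS subject classifications.** 65F15, 65K05, 90C20, 90C26

## 1. Introduction.

Given symmetric $A,B\in\mathbb R^{n\times n}$ with $B\succ0$, a vector $g\in\mathbb R^n$ and a radius $\Delta>0$, the trust-region subproblem (TRS) is

$$\underset{\|p\|_B\le\Delta}{\text{minimize}}\quad f(p):=g^\top p+\tfrac12p^\top Ap,\tag{1.1}$$

where $\|p\|_B^2=p^\top Bp$. It supplies the step in trust-region methods for nonlinear optimization [5]. Although $f$ need not be convex, its global minimizers have a classical characterization [5, 13].

THEOREM 1.1. *A vector $p_*$ solves* (1.1) *if and only if, for some $\lambda_*\ge0$,*

$$\|p_*\|_B\le\Delta,\quad (A+\lambda_*B)p_*=-g,\quad \lambda_*(\Delta-\|p_*\|_B)=0,\quad A+\lambda_*B\succeq0.\tag{1.2}$$

One speaks of the *hard case* when $A+\lambda_*B$ is singular. Existing algorithms fall roughly into three groups.

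1. *Iterations on a scalar parameter.* Each step involves a factorization [13] or a symmetric eigenvalue problem [6, 14, 15].
2. *Subspace and first-order methods.* These include Krylov and extended Krylov methods [3, 8], and methods with worst-case complexity bounds [9, 10].
3. *Reduction to one eigenvalue problem.* This approach is due to Gander, Golub and von Matt [7], and was developed into a general-purpose solver by Adachi, Iwata, Nakatsukasa and Takeda [1].

The third approach is our subject. The main result of [1] (Theorems 3.2 and 3.3 and Proposition 3.4 there) concerns the pencils

$$M(\lambda)=\begin{bmatrix}\Delta^2&0&g^\top\\0&-B&A+\lambda B\\g&A+\lambda B&O\end{bmatrix},\qquad \tilde M(\lambda)=\begin{bmatrix}-B&A+\lambda B\\A+\lambda B&-gg^\top/\Delta^2\end{bmatrix}.\tag{1.3}$$

If $\|p_*\|_B=\Delta$, then $\lambda_*$ is their rightmost finite eigenvalue. If also the eigenvector $(y_1,y_2)$ of $\tilde M$ has $g^\top y_2\neq0$, then $p_*=-\Delta^2y_1/(g^\top y_2)$. The idea has since been carried over to a general quadratic constraint [2], to cubic regularization [12], and to local nonglobal minimizers [16].

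The two conditions matter. Interior solutions need a separate linear solve. In the hard case $y_1=0$ and the eigenvalue is defective, so the algorithm of [1] switches to another procedure, using a threshold obtained from heuristic error estimates. The later algorithm of [16] also treats the hard case separately, and the residual analysis of Jia and Wang [11] excludes it. We know of no error bound for the eigenvalue approach that is uniform over all instances. Indeed, loss of accuracy was one of the objections to the approach in [7].

In this paper we prove the following. All bounds refer to coordinates in which $B=I$ and $\Delta=1$; see Section 2.1.

- *A pencil of size $2n+1$.* We change two diagonal blocks of $M(\lambda)$, using the smallest eigenvalue of $A$. The rightmost eigenvalue is then $\lambda_*$ for every TRS, and its eigenspace gives all solutions (Theorem 3.2).
- *A uniform error bound.* Let $\|[g\ A]\|\le1$ and $0<\varepsilon\le1/800$, and suppose a vector is known whose Rayleigh quotient is within $80\varepsilon$ of the smallest eigenvalue of $A$. After a regularization of one entry, the rightmost eigenvalue stays real and simple under all real perturbations of the pencil of norm $\varepsilon$. Its eigenvector gives a feasible point with objective error at most $160\varepsilon$ (Theorem 3.5). The order $\varepsilon$ is optimal.
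- *A single eigenvalue problem for every TRS.* A pencil of size $(n+1)(n+2)/2$, affine in $(\lambda,A,g)$, gives all solutions with no preliminary computation (Theorem 4.1). A regularized version has error at most $100(n+1)^{3/2}\varepsilon$ under real perturbations of norm $\varepsilon$ (Theorem 4.2).
- *Lower bounds.* That size is exactly minimal among regular affine pencils with a fixed normalization of the eigenvector (Theorem 4.3). Below size $n(n-1)/2$, a pencil affine in $A$ whose largest real eigenvalue continuously approximates $\lambda_*$ cannot even give a fixed accuracy through a fixed linear image of its eigenvectors (Theorem 4.4).

Several ingredients are borrowed. The pencil $M(\lambda)$ and the sign argument in Lemma 2.2(ii) come from [1], and Lemma 2.2(i) is close to [16, Lemma 4]. Lemma 2.3 is a version with residuals of an estimate of Moré and Sorensen [13]. Computing an extreme eigenpair of $A$ in advance is a known device [6, 10]. Our regularized equations are of central-path type, and the second pencil writes the complementarity condition of the semidefinite formulation of TRS [14] in a symmetrized form, as in [4].

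Section 2 collects facts about exact and approximate solutions. Section 3 treats the pencil of size $2n+1$, and Section 4 the affine pencil and the lower bounds. Pseudocode is given in Section 5, and Section 6 compares the results with earlier ones.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal N(\cdot)$ for the null space. The real symmetric $n\times n$ matrices form the space $\mathbb S^n$, and $\operatorname{sym}(Y)=(Y+Y^\top)/2$. The optimal value of (1.1) is $f_*$. An eigenvalue is *the rightmost* if every other eigenvalue has a strictly smaller real part.

## 2. Interior, boundary and approximate solutions.

**2.1. Normalization.** The substitution $p\leftarrow B^{1/2}p/\Delta$ turns (1.1) into a TRS on the unit ball with data $B^{-1/2}AB^{-1/2}$ and $B^{-1/2}g/\Delta$. It preserves $\lambda_*$ and divides $f$ by $\Delta^2$. Except in (3.1) and Section 5, *we assume from now on that $B=I$ and $\Delta=1$.*

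Let $d_1\le\dots\le d_n$ be the eigenvalues of $A$, and let $g_j$ be the coordinates of $g$ in an orthonormal eigenbasis. Put

$$H=H(\lambda)=A+\lambda I,\qquad H_*=H(\lambda_*),\qquad \nu_*=\max(0,-d_1),$$

so that $\lambda_*\ge\nu_*$. The multiplier $\lambda_*$ is unique; this is classical, and also follows from the proof of Theorem 3.2, which applies to any pair satisfying (1.2). Hence, with

$$\mathcal A=\{p\in\mathbb R^n:H_*p=-g\},$$

the solution set is the intersection of $\mathcal A$ with the unit ball if $\lambda_*=0$, and with the unit sphere if $\lambda_*>0$. Once $\lambda_*$ and a parametrization of $\mathcal A$ are known, the TRS is solved. One takes the point $q\in\mathcal A$ of least norm and, if $\lambda_*>0$ and $\|q\|<1$, moves from $q$ within $\mathcal A$ to the sphere.

**2.2. The secular function.** For complex $\lambda$ with $H$ nonsingular, define

$$p(\lambda)=-H^{-1}g,\qquad s(\lambda)=g^\top H^{-2}g=\sum_{j=1}^n\frac{g_j^2}{(\lambda+d_j)^2}.$$

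Note that $\|p(\lambda)\|^2=\sum_jg_j^2/|\lambda+d_j|^2$, which equals $s(\lambda)$ for real $\lambda$.

LEMMA 2.1. *Let $\ell\ne0$, $\operatorname{Re}\ell\ge0$ and $h=a+\ell$ with $a\ge0$. Then*

$$|h|\ge|\ell|,\qquad \operatorname{Re}\frac{\ell}{h}\ge0,\qquad \operatorname{Re}\frac{\ell}{h^2}\ge\frac{\operatorname{Re}\ell}{|h|^2}.$$

*Proof.* Write $\ell=\alpha+\mathrm i\beta$. The first inequality is clear. The others follow from $\operatorname{Re}(\ell\bar h)=\alpha(a+\alpha)+\beta^2$ and $\operatorname{Re}(\ell\bar h^2)=\alpha|h|^2+2a\beta^2$. ∎

LEMMA 2.2. (i) *If $\operatorname{Re}\lambda\ge\lambda_*$ and $\lambda\ne\lambda_*$, then $H$ is nonsingular and $|s(\lambda)|<1$.*

(ii) *Let $\gamma>0$, and let $\nu_0,\dots,\nu_m$ be real numbers with maximum $\nu\ge-d_1$. Then*

$$\psi(\lambda)=1-s(\lambda)-\gamma\sum_{i=0}^m\frac1{\lambda-\nu_i}$$

*has exactly one zero in $\operatorname{Re}\lambda>\nu$. This zero is real, simple and at least $\nu+\gamma$.*

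*Proof.* (i) Put $k_j=\lambda_*+d_j\ge0$. Then $|\lambda+d_j|>k_j$, so $H$ is nonsingular. Since $g=-H_*p_*$, we have $s(\lambda)=\sum_j(p_*)_j^2\,k_j^2/(\lambda+d_j)^2$ in the eigenbasis. The claim follows from $\|p_*\|\le1$.

(ii) If $\operatorname{Re}h>0$, the imaginary parts of $-1/h$ and $-1/h^2$ have the sign of $\operatorname{Im}h$. So $\psi$ has no nonreal zero in the half-plane. On $(\nu,\infty)$ it has positive derivative, increases from $-\infty$ to $1$, and is at most $1-\gamma/(\lambda-\nu)$. ∎

**2.3. Approximate solutions.** For $\|p\|\le1$ and a unit vector $v$, let

$$\operatorname{step}(p,v)=p+\eta v,$$

where $\eta$ is a real root of least modulus of $\|p+\eta v\|^2=1$. The product of the two roots is $\|p\|^2-1$, so $\eta^2\le1-\|p\|^2$.

LEMMA 2.3. *Let $\lambda\ge\nu_*$, $\|p\|\le1$, $\|v\|=1$ and $r=Hp+g$. Then*

$$f(p)-f_*\le\tfrac12\lambda(1-\|p\|^2)+2\|r\|,$$

$$f(\operatorname{step}(p,v))-f_*\le\tfrac12(v^\top Hv)(1-\|p\|^2)+2\|r\|.$$

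*Proof.* For every $x$,

$$f(x)=\tfrac12(x-p)^\top H(x-p)-\tfrac12p^\top Hp-\tfrac12\lambda\|x\|^2+r^\top x.$$

As $H\succeq0$ and $\lambda\ge0$, this gives $f_*\ge-\frac12p^\top Hp-\frac12\lambda-\|r\|$. Now evaluate the identity at $x=p$ and at $x=p+\eta v$. ∎

## 3. Eigenvalue-based algorithm for all TRS solutions.

**3.1. Key matrix pencil.** For parameters $\nu\ge\nu_*$ and $\gamma\ge0$, define

$$M_\gamma(\lambda)=\begin{bmatrix}(\lambda-\nu-\gamma)\Delta^2&0&g^\top\\0&-(\lambda-\nu)B&A+\lambda B\\g&A+\lambda B&O\end{bmatrix}.\tag{3.1}$$

This is a symmetric linear pencil with the sparsity pattern of $M(\lambda)$. With $W=\operatorname{diag}(\Delta,B^{1/2},B^{1/2})$, the pencil $W^{-1}M_\gamma W^{-1}$ is (3.1) for the normalized data. Thus $B^{1/2}$ is needed only in the analysis, where a perturbation $E$ of (3.1) is measured by $\|W^{-1}EW^{-1}\|$.

Throughout this section $\ell=\lambda-\nu$. Since $A+\nu I\succeq0$ and $H$ is normal, Lemma 2.1 gives

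$$\|H^{-1}\|\le1/|\ell|\qquad\text{if }\operatorname{Re}\ell\ge0,\ \ell\ne0.\tag{3.2}$$

LEMMA 3.1. *Suppose that $H$ is nonsingular, and put*

$$\varphi(\lambda)=\ell\,(1-s(\lambda))-\gamma,\qquad z(\lambda)=\bigl(1,\ p(\lambda),\ \ell H^{-1}p(\lambda)\bigr).$$

*Then $\det M_\gamma(\lambda)=(-1)^n\det(H)^2\varphi(\lambda)$ and $M_\gamma(\lambda)z(\lambda)=(\varphi(\lambda),0,0)$. If $\varphi(\lambda)\ne0$, then*

$$M_\gamma(\lambda)^{-1}=\begin{bmatrix}0&0&0\\0&O&H^{-1}\\0&H^{-1}&\ell H^{-2}\end{bmatrix}+\frac{z(\lambda)z(\lambda)^\top}{\varphi(\lambda)}.\tag{3.3}$$

*Proof.* The trailing $2n\times2n$ block of $M_\gamma(\lambda)$ has determinant $(-1)^n\det(H)^2$. Its inverse is the trailing block of the first matrix in (3.3). Its Schur complement is therefore $\ell-\gamma-\ell g^\top H^{-2}g=\varphi(\lambda)$. All statements follow by block elimination. ∎

**3.2. Finding $\lambda_*$ and $p_*$.** We first consider exact computation. The following theorem makes no assumption on the instance.

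THEOREM 3.2. *Let $\nu=\nu_*$ and $\gamma=0$. Then $\lambda_*$ is the rightmost eigenvalue of $M_0(\lambda)$, and*

$$\mathcal A=\{p:\ M_0(\lambda_*)(1,p,y)=0\text{ for some }y\}.$$

*In particular, every TRS solution is the middle block of an eigenvector with first entry $1$.*

*Proof.* If $\operatorname{Re}\lambda\ge\lambda_*$ and $\lambda\ne\lambda_*$, then $\ell\ne0$. So $\det M_0(\lambda)\ne0$ by Lemmas 2.2(i) and 3.1.

The last block row of $M_0(\lambda_*)(1,p,y)=0$ says that $p\in\mathcal A$. Conversely, let $p\in\mathcal A$. If $\lambda_*=\nu_*$, then $(1,p,0)$ is a null vector of $M_0(\lambda_*)$. If $\lambda_*>\nu_*$, then $H_*\succ0$ and $\lambda_*>0$, so $p=p(\lambda_*)$ and $s(\lambda_*)=1$. In this case $z(\lambda_*)$ is a null vector. ∎

**3.3. The rightmost eigenvalue under perturbation.** Theorem 3.2 alone is not enough for computation. In the hard case the eigenspace also contains vectors with first entry zero, and a perturbation may select one of them. Taking $\gamma>0$ prevents this, because it places a line between the wanted eigenvalue and all the others on which the inverse of the pencil is uniformly bounded.

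LEMMA 3.3. *Let $\nu\ge\nu_*$ and $\gamma>0$. Counting multiplicity, $M_\gamma$ has exactly one eigenvalue in $\operatorname{Re}\lambda>\nu$, and it lies in $[\nu+\gamma,\infty)$. Moreover,*

$$\|M_\gamma(\lambda)^{-1}\|\le8/\gamma\qquad\text{whenever }\operatorname{Re}\lambda=\nu+\gamma/2.$$

*Proof.* The first statement follows from Lemma 3.1 and Lemma 2.2(ii), since $\varphi/\ell=1-s-\gamma/\ell$.

Let $\operatorname{Re}\ell=\gamma/2$. Applying Lemma 2.1 to each $h=\lambda+d_j$ gives $\operatorname{Re}(\ell s(\lambda))\ge\frac\gamma2\|p(\lambda)\|^2$. Hence

$$|\varphi(\lambda)|\ge-\operatorname{Re}\varphi(\lambda)\ge\tfrac\gamma2\bigl(1+\|p(\lambda)\|^2\bigr).$$

By (3.2), $\|z(\lambda)\|^2\le1+2\|p(\lambda)\|^2$, so the second term of (3.3) has norm at most $4/\gamma$. Again by (3.2), the first term has norm at most $2/|\ell|\le4/\gamma$. ∎

**3.4. Obtaining a solution from an inexact eigenvector.** From now on $\nu$ is computed approximately. We take any unit vector $v$ with

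$$v^\top Av\le d_1+\gamma/2,\qquad\text{and set}\qquad \nu=\max\bigl(0,\ \gamma/2-v^\top Av\bigr).\tag{3.4}$$

Then $\nu_*\le\nu\le\nu_*+\gamma/2$. Only the Rayleigh quotient of $v$ has to be accurate, so (3.4) involves no eigenvalue gap.

PROPOSITION 3.4. *Let $\gamma>0$ and assume* (3.4). *Suppose that a real $\hat\lambda$ and a real nonzero $w=(\tau,p,y)$ satisfy*

$$\hat\lambda\ge\nu+\gamma/2,\qquad \|M_\gamma(\hat\lambda)w\|\le\frac\gamma{32}\|w\|.\tag{3.5}$$

*Then $|\tau|\ge\|w\|/2$. After scaling $w$ so that $\tau=1$, we have $\|p\|<1$, and the feasible point*

$$\hat x=\begin{cases}p&\text{if }\nu=0,\\ \operatorname{step}(p,v)&\text{if }\nu>0\end{cases}\tag{3.6}$$

*satisfies $f(\hat x)-f_*\le\gamma$.*

*Proof.* Let $\ell=\hat\lambda-\nu\ge\gamma/2$ and $H=H(\hat\lambda)$. The blocks of $M_\gamma(\hat\lambda)w$ are

$$r_0=(\ell-\gamma)\tau+g^\top y,\qquad r_1=Hy-\ell p,\qquad r_2=Hp+\tau g.$$

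In $\tau r_0+p^\top r_1-y^\top r_2$ the terms containing $g$ or $H$ cancel. By the Cauchy–Schwarz inequality,

$$\bigl|(\ell-\gamma)\tau^2-\ell\|p\|^2\bigr|\le\frac\gamma{32}\|w\|^2.\tag{3.7}$$

Dividing by $\ell$ gives $\|p\|^2\le\tau^2+\|w\|^2/16$.

Next, $y=H^{-1}(\ell p+r_1)$ and (3.2) give $\|y\|-\|p\|\le\|w\|/16$. Multiplying by $\|y\|+\|p\|\le2\|w\|$, we get $\|y\|^2\le\|p\|^2+\|w\|^2/8$. Therefore

$$\|w\|^2\le\tau^2+2\|p\|^2+\tfrac18\|w\|^2\le3\tau^2+\tfrac14\|w\|^2,$$

that is, $\|w\|\le2|\tau|$. With $\tau=1$, (3.5) and (3.7) become

$$\|Hp+g\|\le\frac\gamma{16},\qquad \frac{7\gamma}8\le\ell\,(1-\|p\|^2)\le\frac{9\gamma}8.\tag{3.8}$$

In particular $\|p\|<1$.

If $\nu=0$, then $\hat\lambda=\ell$, and Lemma 2.3 bounds the error by $9\gamma/16+\gamma/8$. If $\nu>0$, then $v^\top Hv=\ell+\gamma/2$ by (3.4), and the bound is $9\gamma/16+\gamma/4+\gamma/8$. Both are less than $\gamma$. ∎

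Condition (3.5) can be checked directly, so it serves as a stopping criterion for an iterative eigensolver. Our main error bound says that every sufficiently small real backward error leads to a pair satisfying it. The assumption on $\|[g\ A]\|$ below only fixes the scale of $f$.

THEOREM 3.5. *Let $\|[g\ A]\|\le1$ and $0<\gamma\le1/5$, and assume* (3.4). *Let $E_0,E_1$ be real matrices, not necessarily symmetric or sparse, with*

$$\|E_0\|,\ \|E_1\|\le\varepsilon:=\gamma/160.$$

*Then the pencil $M_\gamma(\lambda)+E_0+\lambda E_1$ has only finite eigenvalues, and has a rightmost eigenvalue $\hat\lambda$ that is real and simple. With a corresponding real eigenvector, $\hat\lambda$ satisfies* (3.5). *Hence* (3.6) *gives a feasible point with*

$$f(\hat x)-f_*\le160\,\varepsilon.$$

*Proof.* Write $M_\gamma(\lambda)=F_0+\lambda F_1$. The block diagonal part of $F_0$ has norm $\nu+\gamma\le1+3\gamma/2$, and the remaining part has norm $\|[g\ A]\|$. So $\|F_0\|\le2.3$. The smallest singular value of $F_1$ is $(\sqrt5-1)/2>0.618$.

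For $t\in[0,1]$, consider $M_\gamma(\lambda)+t(E_0+\lambda E_1)$. Since $\varepsilon\le1/800$, its leading coefficient is nonsingular, and its eigenvalues satisfy

$$|\lambda|\le\frac{2.3+\varepsilon}{0.618-\varepsilon}<4.$$

Every eigenpair $(\lambda,w)$ therefore has

$$\|M_\gamma(\lambda)w\|\le5\varepsilon\|w\|=\frac\gamma{32}\|w\|.$$

By Lemma 3.3, no eigenvalue lies on the line $\operatorname{Re}\lambda=\nu+\gamma/2$.

The eigenvalues are bounded and continuous in $t$, so the number of them to the right of this line, counted with multiplicity, is constant. It is one at $t=0$, and hence at $t=1$. That eigenvalue is real because the pencil is real. Proposition 3.4 completes the proof. ∎

**3.5. Observations on the accuracy.**

*The order is optimal.* Take $A=-I/2$ and $g=\pm\varepsilon e_1$, where $e_1$ is the first coordinate vector. Both instances have $f_*=-1/4-\varepsilon$, while every feasible $x$ has $f(x)\ge-1/4$ in at least one of them. So a method that sees the data only up to an error $\varepsilon$ cannot guarantee an objective error below $\varepsilon$.

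*The multiplier in the hard case.* Let $u$ be a unit null vector of $H_*$, so that $g^\top u=0$. On the span of $(u,0)$ and $(0,u)$, the pencil $\tilde M(\lambda)$ in (1.3) acts as

$$\begin{bmatrix}-1&\lambda-\lambda_*\\\lambda-\lambda_*&0\end{bmatrix}.$$

Replacing the zero by $-\varepsilon$ creates the eigenvalue $\lambda_*+\sqrt\varepsilon$. For $M_\gamma$ the error is instead linear, unless the least-norm point $q$ of $\mathcal A$ lies on the sphere.

COROLLARY 3.6. *In the setting of Theorem* 3.5, *if $\|q\|<1$, then $0<\hat\lambda-\lambda_*\le320\,\varepsilon/(1-\|q\|)$.*

*Proof.* Since $\|q\|<1$, either $\lambda_*=0$ or $H_*$ is singular. Thus $\lambda_*=\nu_*<\hat\lambda$, and $\|p(\hat\lambda)\|=\|H(\hat\lambda)^{-1}H_*q\|\le\|q\|$. By (3.2) and (3.8),

$$1-\|q\|\le(1-\|p\|)+\|p-p(\hat\lambda)\|\le\frac{9\gamma}{8\ell}+\frac{\gamma}{16\ell}.$$

Hence $\hat\lambda-\lambda_*\le\ell+\gamma/2\le2\gamma/(1-\|q\|)$. ∎

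## 4. Dealing with the hard case by a single eigenvalue problem.

The pencil $M_\gamma$ depends on $A$ through $\nu$, which comes from a symmetric eigenvalue problem. We now show that this preliminary step can be avoided, and determine how large the pencil must then be.

**4.1. A pencil that is affine in the data.** Let $\mathcal E=\mathbb R\times\mathbb R^n\times\mathbb S^n$, with norm $\|(\sigma,p,X)\|^2=|\sigma|^2+\|p\|^2+\|X\|_F^2$. Its dimension is

$$N_*=\frac{(n+1)(n+2)}2.$$

For $w=(\sigma,p,X)$ put $\tau(w)=\sigma+\operatorname{tr}X$, so that $|\tau(w)|\le\sqrt{n+1}\,\|w\|$. For $\gamma\ge0$ define

$$L_\gamma(\lambda)w=\Bigl(\lambda\sigma-\gamma\tau(w),\quad Hp+\tau(w)g,\quad \operatorname{sym}(HX+gp^\top)-\gamma\tau(w)I\Bigr).\tag{4.1}$$

The coefficient of $\lambda$ is the identity. Thus $L_\gamma(\lambda)=\lambda I-T_\gamma$, where $T_\gamma$ is an $N_*\times N_*$ matrix that is affine in $(A,g)$. Here $X$ stands for $pp^\top$ and $\sigma$ for the slack in the constraint. For complex $\lambda$ we extend all maps complex-linearly.

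We split off the terms containing $\tau$:

$$L_\gamma(\lambda)w=K(\lambda)w-\tau(w)\,b,$$

$$K(\lambda)w=\bigl(\lambda\sigma,\ Hp,\ \operatorname{sym}(HX+gp^\top)\bigr),\qquad b=(\gamma,-g,\gamma I).$$

In this section $\ell=\lambda-\nu_*$. Put $h_0=\lambda$ and $h_j=\lambda+d_j$ for $j\ge1$. Then $h_j=a_j+\ell$ with all $a_j\ge0$, and *at least one $a_j$ is zero*.

In the eigenbasis of $A$, the map $K(\lambda)$ is triangular, with diagonal entries $h_0,\dots,h_n$ and $(h_i+h_j)/2$ for $1\le i\le j\le n$. It is therefore nonsingular when $\operatorname{Re}\ell\ge0$ and $\ell\ne0$. For such $\lambda$, substitution shows that

$$\zeta(\lambda):=K(\lambda)^{-1}b=\bigl(\gamma/\lambda,\ p(\lambda),\ p(\lambda)p(\lambda)^\top+\gamma H^{-1}\bigr).$$

The determinant formula for a rank-one update then gives

$$\det L_\gamma(\lambda)=\psi(\lambda)\det K(\lambda),\qquad \psi(\lambda):=1-\tau(\zeta(\lambda))=1-s(\lambda)-\gamma\sum_{j=0}^n\frac1{h_j}.\tag{4.2}$$

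THEOREM 4.1. *For every TRS, $\lambda_*$ is the rightmost eigenvalue of $T_0$, and*

$$\mathcal A=\{p:\ w=(\sigma,p,X)\in\mathcal N(L_0(\lambda_*))\text{ and }\tau(w)=1\text{ for some }\sigma,X\}.$$

*Proof.* By (4.2) and Lemma 2.2(i), no $\lambda\ne\lambda_*$ with $\operatorname{Re}\lambda\ge\lambda_*$ is an eigenvalue. The middle block of (4.1) shows that every $p$ in the set on the right belongs to $\mathcal A$.

Conversely, let $p\in\mathcal A$. If $\lambda_*(1-\|p\|^2)=0$, take $w=(1-\|p\|^2,\ p,\ pp^\top)$. Otherwise $\lambda_*>0$ and $p\ne p_*$, so $H_*$ has a unit null vector $u$. Then take $w=(0,\ p,\ pp^\top+(1-\|p\|^2)uu^\top)$. In both cases $\tau(w)=1$ and $L_0(\lambda_*)w=0$. ∎

**4.2. Inexact eigenpairs.** For $\gamma>0$ a single perturbed eigenvector suffices. It also supplies the direction that was provided by $v$ in Section 3.

THEOREM 4.2. *Let $\gamma>0$, and let $E$ be a real linear map on $\mathcal E$ with*

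$$\|E\|\le\varepsilon:=\frac{\gamma}{100\sqrt{n+1}}.$$

*Then $T_\gamma+E$ has a rightmost eigenvalue $\hat\lambda$ that is real and simple. Its eigenvector can be scaled as $w=(\sigma,p,X)$ with $\tau(w)=1$, and then $\|p\|<1$ and $Y:=X-pp^\top\succ0$. If $v_1,\dots,v_n$ are the normalized columns of $Y$, then the best point $\hat x$ among $p,\operatorname{step}(p,v_1),\dots,\operatorname{step}(p,v_n)$ satisfies*

$$f(\hat x)-f_*\le(n+1)\gamma=100(n+1)^{3/2}\varepsilon.$$

*Proof.* By Lemma 2.2(ii), $\psi$ has exactly one zero $\lambda_\gamma$ in $\operatorname{Re}\ell>0$. It is real and simple, and $\ell_\gamma:=\lambda_\gamma-\nu_*\ge\gamma$. Put $k_j=a_j+\ell_\gamma$ and $s_\gamma=s(\lambda_\gamma)$, so that $\gamma\sum_{j=0}^n1/k_j=1-s_\gamma$. Let $\Pi$ be the half-plane $\operatorname{Re}\ell\ge\ell_\gamma/2$.

We first bound $\zeta$ and $K^{-1}$ on $\Pi$. There $|h_j|\ge k_j/2$, so $\|p(\lambda)\|^2\le4s_\gamma\le4$ and

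$$\|\zeta(\lambda)\|\le\gamma\sum_{j=0}^n\frac1{|h_j|}+\|p(\lambda)\|+\|p(\lambda)\|^2\le2(1-s_\gamma)+2+4s_\gamma\le6.\tag{4.3}$$

In the eigenbasis of $A$ we have $K(\lambda)^{-1}(r_0,r_1,R)=(r_0/h_0,\ u,\ Z)$, where

$$u=H^{-1}r_1,\qquad Z_{ij}=\frac{2R_{ij}-g_iu_j-u_ig_j}{h_i+h_j}.$$

The numbers $h_j$ have positive real parts and a common imaginary part, so $|h_i+h_j|\ge\max(2|\ell|,|h_i|,|h_j|)$. The terms of $Z$ containing $g$ thus have Frobenius norm at most $2\|p(\lambda)\|\|u\|\le4\|r_1\|/|\ell|$. The rest of the map has norm at most $1/|\ell|$. Hence

$$\|K(\lambda)^{-1}\|\le5/|\ell|\le10/\gamma\qquad\text{on }\Pi.\tag{4.4}$$

We next bound $L_\gamma^{-1}$ on the boundary of $\Pi$. Subtracting $\psi(\lambda_\gamma)=0$ from $\psi(\lambda)$ gives

$$\frac{\ell\,\psi(\lambda)}{\lambda-\lambda_\gamma}=\sum_{j=1}^ng_j^2\Bigl(\frac{\ell}{k_j^2h_j}+\frac{\ell}{k_jh_j^2}\Bigr)+\gamma\sum_{j=0}^n\frac{\ell}{k_jh_j}.$$

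By Lemma 2.1 every term has nonnegative real part, and an index with $a_j=0$ contributes $\gamma/\ell_\gamma$ through the last sum. On the boundary $|\lambda-\lambda_\gamma|\ge\ell_\gamma/2$, so $|\ell\psi(\lambda)|\ge\gamma/2$. The Sherman–Morrison formula reads $L_\gamma^{-1}r=K^{-1}r+\zeta\,\tau(K^{-1}r)/\psi$. With (4.3) and (4.4) it yields

$$\|L_\gamma(\lambda)^{-1}\|\le\frac{10}\gamma+\frac{30\sqrt{n+1}}{|\ell\psi(\lambda)|}\le\frac{70\sqrt{n+1}}\gamma<\frac1\varepsilon.$$

So for $t\in[0,1]$ no eigenvalue of $T_\gamma+tE$ lies on the boundary of $\Pi$. By (4.2) and continuity, $T_\gamma+E$ has exactly one eigenvalue $\hat\lambda$ in $\Pi$, counting multiplicity. It is real because $T_\gamma+E$ is real.

Let $w=(\sigma,p,X)$ be a real eigenvector, and put $r=(r_0,r_1,R)=Ew=L_\gamma(\hat\lambda)w$. Then $w=\tau(w)\zeta(\hat\lambda)+K(\hat\lambda)^{-1}r$, so $\|w\|\le6|\tau(w)|+\|w\|/10$. We may therefore take $\tau(w)=1$. This gives $\|p\|\le\|w\|\le7$ and $\|r\|\le7\varepsilon<\gamma/20$. With $H=H(\hat\lambda)$, (4.1) becomes

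$$\hat\lambda\sigma=\gamma+r_0,\qquad Hp+g=r_1,\qquad \operatorname{sym}(HY)=\gamma I+R-\operatorname{sym}(r_1p^\top).$$

Set $\bar H=\operatorname{diag}(\hat\lambda,H)\succ0$ and $\bar Y=\operatorname{diag}(\sigma,Y)$. Since $\|R\|+\|r_1\|\|p\|\le8\gamma/20$, we obtain

$$\tfrac12\gamma I\preceq\operatorname{sym}(\bar H\bar Y)\preceq\tfrac32\gamma I.$$

Evaluating the left inequality at the eigenvectors of $\bar Y$ shows that $\bar Y\succ0$. In particular $1-\|p\|^2=\operatorname{tr}\bar Y>0$.

Finally, the columns $\bar y_j$ of $\bar Y$ satisfy

$$\sum_j\bar y_j^\top\bar H\bar y_j=\operatorname{tr}\bigl(\bar Y\operatorname{sym}(\bar H\bar Y)\bigr)\le\tfrac32\gamma\operatorname{tr}\bar Y,\qquad \sum_j\|\bar y_j\|^2\ge\frac{(\operatorname{tr}\bar Y)^2}{n+1}.$$

Some column thus has a Rayleigh quotient $\theta$ for $\bar H$ with $\theta(1-\|p\|^2)\le\frac32(n+1)\gamma$. This quotient is either $\hat\lambda$ or one of the numbers $v_j^\top Hv_j$. In both cases Lemma 2.3 gives

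$$f(\hat x)-f_*\le\tfrac34(n+1)\gamma+\tfrac1{10}\gamma\le(n+1)\gamma.\qquad∎$$

**4.3. The smallest possible size.** Let $P(\lambda,A,g)$ be a real $N\times N$ matrix whose entries are affine functions of $(\lambda,A,g)$ and whose determinant is not identically zero. We call $P$ *complete* if there are a fixed $c\in\mathbb R^N$ and a fixed $C\in\mathbb R^{n\times N}$ with the following property: for every $(A,g)$, some null vector $w$ of $P(\lambda_*,A,g)$ has $c^\top w=1$, and $Cw$ solves the TRS. We require neither symmetry nor that $\lambda_*$ be an extreme eigenvalue.

The pencil $M(\lambda)$ of [1] is affine. It has this property for boundary solutions outside the hard case, with $c^\top w$ the first entry and $Cw$ the middle block.

THEOREM 4.3. *The smallest size of a complete pencil is $(n+1)(n+2)/2$.*

*Proof.* The pencil $L_0$ is complete by Theorem 4.1. For the lower bound, consider the nonempty open set

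$$\Omega=\{(\lambda,A,g):\ \lambda>0,\ H\succ0,\ \|H^{-1}g\|<1\}$$

in the $N_*$-dimensional space of triples $(\lambda,A,g)$. We need two facts about it.

First, $\Omega$ contains no line. Along a line in $\Omega$, the condition $\lambda>0$ forces $\lambda$ to be constant, then $H\succ0$ forces $A$ to be constant, and then $\|g\|<\|H\|$ forces $g$ to be constant.

Second, every boundary point of $\Omega$ has $\lambda=\lambda_*(A,g)$. By passing to a limit we get $\lambda\ge0$, $H\succeq0$, and a vector $p$ with $Hp=-g$ and $\|p\|\le1$. If $\lambda=0$ or $\|p\|=1$, then (1.2) holds. Otherwise $H$ is singular, since the point is not in $\Omega$. Adding a suitable null vector of $H$ to $p$ then gives (1.2).

Now let $P$ be complete with $N<N_*$. Choose $\xi_0\in\Omega$ with $P(\xi_0)$ nonsingular, and put $u^\top=c^\top P(\xi_0)^{-1}$. The map

$$\xi\mapsto u^\top\bigl(P(\xi_0+\xi)-P(\xi_0)\bigr)$$

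is linear with values in an $N$-dimensional space, so it vanishes at some $\xi\ne0$. Hence $u^\top P=c^\top$ on the whole line $\xi_0+\mathbb R\xi$, and every null vector of $P$ on this line has $c^\top w=0$. By the two facts, the line contains a point with $\lambda=\lambda_*(A,g)$. This contradicts completeness. ∎

Quadratic size remains necessary under much weaker demands. In the next theorem the pencil may depend arbitrarily on $\lambda$ and $g$, and its eigenvalue need only approximate $\lambda_*$. The extracted vector may be rescaled, and corrected by exact null vectors of $H_*$.

THEOREM 4.4. *Fix $g$ with $\|g\|=1/2$, and let $\mathcal D=\{A\in\mathbb S^n:Ag=0,\ \|A\|\le5/4\}$. Let $P(\lambda,A)$ be a real $N\times N$ matrix that is affine in $A$ for each $\lambda$, and let $C\in\mathbb R^{n\times N}$ be independent of $A$. Suppose that for $A\in\mathcal D$ there is a largest real $\hat\lambda(A)$ at which $P$ is singular, that $\hat\lambda$ is continuous on $\mathcal D$, and that $|\hat\lambda(A)-\lambda_*|\le1/4$.*

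*If $N<n(n-1)/2$, then for some $A\in\mathcal D$, every feasible point*

$$x\in C\,\mathcal N\bigl(P(\hat\lambda(A),A)\bigr)+\mathcal N(H_*)$$

*has $f(x)-f_*\ge1/10$.*

*Proof.* For $A\in\mathcal D$, (1.2) holds with $\lambda_*=\max(1/2,-d_1)$ and $p_*\in-g/\lambda_*+\mathcal N(H_*)$. Thus

$$f_*=-\frac1{8\lambda_*}-\frac{\lambda_*}2,$$

and $\mathcal N(H_*)\perp g$ because $H_*g=\lambda_*g$.

Since $\hat\lambda(O)\le3/4$, the matrix $P(1,O)$ is nonsingular. Put $u^\top=g^\top CP(1,O)^{-1}$. The space $\{D\in\mathbb S^n:Dg=0\}$ has dimension $n(n-1)/2>N$, so it contains some $D\ne O$ with $u^\top P(1,tD)=g^\top C$ for all real $t$. Scale $D$, changing its sign if necessary, so that $\|D\|=1$ and $-1$ is an eigenvalue.

We have $\hat\lambda(O)<1\le\hat\lambda(\frac54D)$. Hence $\hat\lambda(tD)=1$ for some $t\in[0,5/4]$. For $A=tD$ we then have $\lambda_*\ge3/4$, so $\lambda_*=t$. Every null vector $w$ of $P(1,A)$ satisfies $g^\top Cw=0$. So each feasible $x$ in the statement has $g^\top x=0$, and

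$$f(x)\ge-\frac t2=f_*+\frac1{8t}\ge f_*+\frac1{10}.\qquad∎$$

For $n\ge6$, Theorem 4.4 applies to both pencils in (1.3). It shows that their failure in the hard case is shared by all small pencils of this kind. The pencil $M_\gamma$ escapes the bound because $\nu$ is not affine in $A$.

## 5. Pseudocode.

We state the method of Section 3 for general $B$ and $\Delta$. Here $d_1$ is the smallest eigenvalue of $Av=dBv$.

**Algorithm 5.1.** Solve the TRS (1.1) to within $\gamma\Delta^2$, where $\gamma>0$.

1. Find $v$ with $\|v\|_B=1$ and $v^\top Av\le d_1+\gamma/2$. Set $\nu=\max(0,\gamma/2-v^\top Av)$.
2. Compute the rightmost eigenpair $(\hat\lambda,w)$ of the pencil (3.1), accurately enough that (3.5) holds in the normalized coordinates. Scale $w$ to the form $(1,p,y)$.
3. If $\nu=0$, return $p$. Otherwise return $p+\eta v$, where $\eta$ is a root of least modulus of $\|p+\eta v\|_B=\Delta$.

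By Proposition 3.4, the output is feasible and has objective value at most $f_*+\gamma\Delta^2$. By Theorem 3.5, a backward stable real eigensolver achieves step 2 once $\gamma$ is a fixed multiple of its backward error in the normalized coordinates.

## 6. Comparison with existing methods.

The algorithm of [1] solves a linear system for an interior candidate, computes a rightmost eigenpair, and estimates an eigenvalue gap. If its threshold indicates the hard case, it then computes a null space and solves another linear system.

Algorithm 5.1 consists of one approximate extreme eigenvector of a symmetric definite pair and one eigenpair of a pencil with the size and sparsity of $M(\lambda)$. It never decides whether the instance is hard. Its error bound holds equally for interior solutions, for the hard and nearly hard cases, and for multiple or clustered eigenvalues of $A$. The price is that step 1 is performed for every instance.

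The pencil of Section 4 is mainly of theoretical interest because of its size. It shows that one eigenvalue problem formed directly from the data solves every TRS, and Theorem 4.3 shows that no smaller affine pencil does so in the same sense.

## 7. Discussion.

Our error bounds concern the objective value and are absolute bounds for the normalized problem. An ill-conditioned $B$ enters through the norm in which perturbations are measured. We treat the final vector operations as exact, and we report no numerical experiments. We also give no iteration count for the eigensolver, and so claim no improvement on the running times of [9, 10].

It would be interesting to know whether the factor $(n+1)^{3/2}$ in Theorem 4.2 can be reduced, and whether the pencils of [2, 12] admit uniform bounds like that of Theorem 3.5.

## REFERENCES

[1] S. Adachi, S. Iwata, Y. Nakatsukasa, and A. Takeda. Solving the trust-region subproblem by a generalized eigenvalue problem. *SIAM J. Optim.*, 27(1):269–291, 2017.

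[2] S. Adachi and Y. Nakatsukasa. Eigenvalue-based algorithm and analysis for nonconvex QCQP with one constraint. *Math. Program.*, 173:79–116, 2019.

[3] H. Al Daas and N. I. M. Gould. Extended-Krylov-subspace methods for trust-region and norm-regularization subproblems. arXiv:2511.11135, 2025.

[4] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton. Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. *SIAM J. Optim.*, 8(3):746–768, 1998.

[5] A. R. Conn, N. I. M. Gould, and P. L. Toint. *Trust Region Methods*. SIAM, Philadelphia, 2000.

[6] C. Fortin and H. Wolkowicz. The trust region subproblem and semidefinite programming. *Optim. Methods Softw.*, 19(1):41–67, 2004.

[7] W. Gander, G. H. Golub, and U. von Matt. A constrained eigenvalue problem. *Linear Algebra Appl.*, 114:815–839, 1989.

[8] N. I. M. Gould, S. Lucidi, M. Roma, and P. L. Toint. Solving the trust-region subproblem using the Lanczos method. *SIAM J. Optim.*, 9(2):504–525, 1999.

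[9] E. Hazan and T. Koren. A linear-time algorithm for trust region problems. *Math. Program.*, 158:363–381, 2016.

[10] N. Ho-Nguyen and F. Kılınç-Karzan. A second-order cone based approach for solving the trust-region subproblem and its variants. *SIAM J. Optim.*, 27(3):1485–1512, 2017.

[11] Z. Jia and F. Wang. A comparison of eigenvalue-based algorithms and the generalized Lanczos trust-region algorithm for solving the trust-region subproblem. arXiv:2102.09693, 2021.

[12] F. Lieder. Solving large-scale cubic regularization by a generalized eigenvalue problem. *SIAM J. Optim.*, 30(4):3345–3358, 2020.

[13] J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM J. Sci. Stat. Comput.*, 4(3):553–572, 1983.

[14] F. Rendl and H. Wolkowicz. A semidefinite framework for trust region subproblems with applications to large scale minimization. *Math. Program.*, 77:273–299, 1997.

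[15] M. Rojas, S. A. Santos, and D. C. Sorensen. A new matrix-free algorithm for the large-scale trust-region subproblem. *SIAM J. Optim.*, 11(3):611–646, 2001.

[16] N. Rontsis, P. J. Goulart, and Y. Nakatsukasa. An active-set algorithm for norm constrained quadratic problems. arXiv:1906.04022, 2019.
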